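\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\SA}{\mathrm{OPT}_{\mathrm{SA}}}
\newcommand{\FL}{\mathrm{OPT}_{\mathrm{FL}}}
\newcommand{\DAP}{\mathrm{OPT}_{\mathrm{DAP}}}

\title{Inventory and Assortment Optimization under Substitutable Choice:\\
A Short Proof of the $0.486$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer stocks at most $B$ units and shows each customer every product that
is still available. Customers follow a substitutable choice model. Feldman,
Huang and Zhang proved that a polynomial-time $\alpha$-approximation for
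cardinality-constrained assortment optimization yields a randomized inventory
that earns $0.486\alpha$ times a fluid upper bound in expectation, when the
number of customers is deterministic or Poisson. We give a short,
self-contained proof. The theorem reduces to an inequality between a Poisson
point probability and the two tails beside it, which follows from four uses of
$a+b\ge2\sqrt{ab}$. No linear program is solved, and no constant is found
numerically.

The same outline gives short proofs of their $0.4328\alpha$ guarantee for
increasing-failure-rate arrivals and of their guarantees for personalized
assortments, where the oracle approximates joint assortment and customization.
The Poisson inequality also determines the exact worst-case ratio of optimal
revenue to the fluid bound, over all substitutable choice models with
deterministic or Poisson arrivals. This ratio is strictly below $1/2$.
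\end{abstract}

\section{Introduction}

A retailer with limited space has to divide it among products before any
customer appears. When a product sells out, some of its customers turn to
others, so the stock of each product affects the sales of the rest. In the
\emph{show-all} (SA) problem, customers see everything that is in stock. In
\emph{dynamic assortment personalization} (DAP), the retailer learns each
customer's type and decides which available products to show.

\citet{FHZ} reduce both problems to static assortment problems, assuming only
that the choice model is substitutable. They retain a factor $0.486$ for
deterministic or Poisson arrivals, and a factor $0.4328$ for
increasing-failure-rate (IFR) arrivals. This paper gives a simpler proof of
their main theorem, the $0.486$ guarantee for SA. That proof consists of
Sections~\ref{sec:s1}--\ref{sec:s3} and three short lemmas proved in
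Appendix~\ref{app:main}. Their other two approximation theorems follow along
the same lines.

\paragraph{Related work on show-all inventory selection.}
Approximation algorithms were first designed for particular choice models,
including structured preference lists \citep{GLS} and the multinomial logit
(MNL) model \citep{ALS,AS,SUS}. \citet{SU} handle arbitrary arrival
distributions under ranking-based choice with equal prices, and they review
recent MNL guarantees that exceed the general ones considered here. For general
substitutable choice, \citet{Fu} introduced the fluid relaxation used below and
obtained factors of about $0.272$ and $0.25$ in the two arrival settings.
\citet{FHZ} raised these to $0.486$ and $0.4328$. Theirs is the only earlier
proof of these factors that we know of. Table~\ref{tab} compares it with ours.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the show-all guarantees.}
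\label{tab}
\smallskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\textwidth}
>{\raggedright\arraybackslash}p{0.43\textwidth}
>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
\textbf{Task} & \textbf{\citet{FHZ}} & \textbf{This paper}\\
\midrule
Poisson estimate & Conditional Cauchy--Schwarz, an exponential inequality, a
two-branch slope function, and a numerical maximization & AM--GM on four pairs
of Poisson probabilities\\ \addlinespace
Assortment & Ellipsoid method and a basic optimal solution & Bisection\\
\addlinespace
Substitution & A coupling, then convex order & One replacement argument\\
\addlinespace
Rounding & Dependent rounding \citep{GKPS} & One uniform shift\\
\midrule
IFR demand & Convex order and its preservation under thinning & One
recursion\\ \addlinespace
IFR estimate & A two-branch slope function, and a check of the constants on
each branch & One inequality\\
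\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work on assortment personalization.}
\citet{BERT} and \citet{SUS} give constant factors for DAP under MNL choice.
The reduction of \citet{FHZ} calls an oracle for the joint assortment and
customization problem of \citet{ET}; see \citet{EH} for a recent algorithm in
the MNL case.

\subsection{Contributions}

\paragraph{A direct proof of the Poisson estimate.}
The difficult step is to show that a stock level affine in mean demand serves a
prescribed share of that demand. \citet{FHZ} estimate expected sales by
moments and then optimize the estimate. We write expected sales exactly. The
claim then becomes
\[
\Pr(X=k)\le(\delta+d)\Pr(X<k)+\Bigl(\frac\delta d+\frac1\mu\Bigr)\Pr(X>k),
\qquad \delta=\frac1{18},
\]
where $X$ is Poisson with mean $\mu$ and $d>0$ is demand per unit of capacity.
When a term below $k$ is paired with a suitable term above $k$, both $\mu$ and
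$d$ cancel, and no continuous parameter is left to optimize. The resulting
factor is $1/(2+\delta)=18/37>0.486$.

\paragraph{Fewer ingredients.}
We keep the plan of \citet{FHZ}. The revenue-to-load ratio that scores an
assortment, the affine allocation, rounding to adjacent integers, the IFR
constants, and the use of configurations for DAP are all theirs. We maximize
their ratio directly, by the parametric method of fractional programming
\citep[see][for approximate oracles]{Dink,CFW}. They also use a bisection, in
DAP, to solve the fluid program. Our rounding is the systematic sampling of
\citet{Madow}.

\paragraph{The exact fluid gap.}
The least $\delta$ for which the displayed inequality always holds gives the
exact worst-case ratio of optimal show-all revenue to the fluid bound, over
substitutable models with deterministic or Poisson arrivals
(Proposition~\ref{prop:gap}). \citet{FHZ} placed this ratio between $0.486$ and
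$1/2$. The three approximation theorems do not depend on this proposition.

\section{Problem Formulation and Main Results}

We use the model and notation of \citet{FHZ}.

\subsection{Preliminaries}

\paragraph{Products and customer choice.}
Product $i\in\mathcal N=\{1,\dots,n\}$ earns $r_i\ge0$ per unit sold. A
customer who is offered $S\subseteq\mathcal N$ buys $i$ with probability
$\pi(i,S)$, which is zero for $i\notin S$. With the remaining probability she
buys nothing. Given the offer, her choice is independent of the past.

\begin{assumption}[Substitutability]\label{ass}
If $i\in A\subseteq S$, then $\pi(i,A)\ge\pi(i,S)$.
\end{assumption}

\paragraph{Inventory and customer arrivals.}
For an integer $B\ge1$, the initial inventory must lie in
$\mathcal C_B=\{\boldsymbol c\in\mathbb Z_+^n:\sum_ic_i\le B\}$. There is no
replenishment. The number $T\in\mathbb Z_+$ of customers is independent of
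their preferences and has finite mean $\tau$, which we take to be positive. It
is \emph{IFR} if $\Pr(T=m\mid T\ge m)$ is nondecreasing in $m\ge0$ wherever it
is defined. For statements about running time, the data are rational and choice
probabilities can be evaluated in polynomial time.

\subsection{Show-All Inventory Selection}

\paragraph{Problem formulation.}
Let $\Rev(\boldsymbol c)$ be the expected revenue from inventory
$\boldsymbol c$ when each customer is offered all products in stock, and let
$\SA=\max_{\boldsymbol c\in\mathcal C_B}\Rev(\boldsymbol c)$. For $|S|\le B$,
put
\[
\mu_i^S=\tau\pi(i,S),\qquad D_S=\sum_i\mu_i^S,\qquad V_S=\sum_ir_i\mu_i^S .
\]
With sums running over $|S|\le B$, the fluid bound of \citet{Fu} is
\[
\FL=\max\Bigl\{\sum_Sf_SV_S:\ \sum_Sf_SD_S\le B,\ \sum_Sf_S\le1,\
\boldsymbol f\ge0\Bigr\}.
\]

\paragraph{Computational assumption.}
For $\alpha\in(0,1]$, an \emph{$\alpha$-oracle} takes
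$\boldsymbol\rho\in\mathbb Q^n$ and returns, in polynomial time, an
$\alpha$-approximate maximizer of $\sum_i\rho_i\pi(i,S)$ over $|S|\le B$. An
exact algorithm has $\alpha=1$.

\begin{theorem}[Deterministic and Poisson arrivals]\label{thm:main}
Let Assumption~\ref{ass} hold, let $T$ be deterministic or Poisson, and fix
$0<\gamma<18/37$, for example $\gamma=0.486$. Given an $\alpha$-oracle, a
randomized polynomial-time algorithm returns an inventory $\boldsymbol c$ that
always lies in $\mathcal C_B$ and satisfies
\[
\E[\Rev(\boldsymbol c)]\ge\gamma\alpha\,\FL\ge\gamma\alpha\,\SA .
\]
\end{theorem}

\begin{theorem}[IFR arrivals]\label{thm:ifr}
Let Assumption~\ref{ass} hold, let $T$ be IFR, and let $w>0$ solve $we^w=1$.
Given an $\alpha$-oracle, the conclusion of Theorem~\ref{thm:main} holds for
every fixed $0<\gamma<1-w\approx0.4328567$, for example $\gamma=0.4328$.
\end{theorem}

\subsection{Dynamic Assortment Personalization}

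\paragraph{Problem formulation.}
Customer $t$ now has an observable type $k\in[K]$ with probability
$\lambda_{kt}$, independently of $T$ and of the other customers. When $T$ is
random, these probabilities do not depend on $t$. Type $k$ chooses according to
$\pi^k$ and arrives $\tau_k$ times in expectation. A policy may offer any set
of available products, based on the current type and the history. Let $\DAP$ be
the supremum of expected revenue over inventories in $\mathcal C_B$ and such
policies.

\paragraph{Joint assortment and customization.}
A \emph{configuration} is a tuple $\boldsymbol A=(A_1,\dots,A_K)$ of
assortments with $|\bigcup_kA_k|\le B$. A \emph{JAC $\alpha$-oracle} takes
$\boldsymbol\rho\in\mathbb Q^n$ and returns, in polynomial time, a
configuration that maximizes $\sum_k\tau_k\sum_i\rho_i\pi^k(i,A_k)$ to within a
factor $\alpha$.

\begin{theorem}[Personalization]\label{thm:dap}
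Let every $\pi^k$ satisfy Assumption~\ref{ass}, and let $T$ and $\gamma$ be as
in Theorem~\ref{thm:main} or as in Theorem~\ref{thm:ifr}. Given a JAC
$\alpha$-oracle, a randomized polynomial-time algorithm returns
$\boldsymbol c\in\mathcal C_B$ and a configuration $\boldsymbol A$ such that
offering each type-$k$ customer the available part of $A_k$ earns at least
$\gamma\alpha\,\DAP$ in expectation.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

There are three steps. Step~1 finds an assortment $S$ and a share $\beta$ for
which $\beta V_S$ is a large enough part of the fluid bound. Step~2 spreads the
capacity over $S$. Step~3 shows that every product then sells at least a share
$\beta$ of its mean demand. The lemmas are proved in Appendix~\ref{app:main}.

Steps 1 and 2 work for any constants $C_0>1$ and $C_1>0$, which we take to be
rational for the sake of the running time. For Theorem~\ref{thm:main} we use
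\[
C_0=1+\delta,\qquad C_1=1,\qquad\delta=\tfrac1{18}.
\]

\subsection{Step 1: A fluid upper bound}\label{sec:s1}

Define
\[
L_S=\frac{V_S}{C_0+C_1D_S/B},\qquad L^\star=\max_{|S|\le B}L_S .
\]
Then
\begin{equation}\label{eq:upper}
\SA\le\FL\le(C_0+C_1)L^\star .
\end{equation}
For the first inequality, take any feasible inventory and let $\tau f_S$ be the
expected number of customers who are offered $S$. Then $\sum_Sf_S=1$, expected
sales are $\sum_Sf_SD_S\le B$, and expected revenue is $\sum_Sf_SV_S$. For the
second, multiply $V_S\le(C_0+C_1D_S/B)L^\star$ by feasible weights $f_S$ and
sum.

\begin{lemma}[Bisection]\label{lem:bisect}
For $\varepsilon\in(0,1)$, at most
$1+\lceil\log_2((C_0+C_1\tau)/\varepsilon)\rceil$ calls to an $\alpha$-oracle
find a set $S$ with $|S|\le B$ and $L_S\ge(1-\varepsilon)\alpha L^\star$.
\end{lemma}

Fix this $S$. If $D_S=0$, then $L^\star=0$ and there is nothing to prove.
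Otherwise write
\[
\mu_i=\mu_i^S,\qquad d=\frac{D_S}B,\qquad\beta=\frac1{C_0+C_1d},
\qquad\text{so that}\quad L_S=\beta\sum_ir_i\mu_i .
\]

\subsection{Step 2: Constructing the inventory}\label{sec:s2}

Give each product of $S$ the amount $\beta$, and divide a further $(1-\beta)B$
in proportion to demand:
\begin{equation}\label{eq:z}
z_i=\beta+(1-\beta)\frac{\mu_i}d\quad(i\in S),\qquad z_i=0\quad(i\notin S).
\end{equation}
The total is $\beta|S|+(1-\beta)B\le B$. Let $Z_i=z_1+\dots+z_i$ with $Z_0=0$,
draw $U$ uniformly from $[0,1)$, and stock
\[
c_i=\lfloor Z_i+U\rfloor-\lfloor Z_{i-1}+U\rfloor .
\]
These numbers sum to $\lfloor Z_n+U\rfloor\le B$ and vanish outside $S$.
Moreover $c_i\in\{\lfloor z_i\rfloor,\lfloor z_i\rfloor+1\}$, and
$\E c_i=z_i$ because $\E\lfloor x+U\rfloor=x$ for every real $x$.

\subsection{Step 3: Bounding the sales of each product}\label{sec:s3}

The first lemma removes the interaction between products. The second is the
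heart of the proof.

\begin{lemma}[Sales]\label{lem:sales}
A product starts with $c\in\mathbb Z_+$ units. Let $q_1,q_2,\dots$ be constants
such that, given $T$ and the past, customer $t\le T$ buys the product with
probability at least $q_t$ whenever it is in stock. Let $\xi_1,\xi_2,\dots$ be
independent $\mathbb Z_+$-valued variables with $\E\xi_t=q_t$, independent also
of $T$ and the selling process. Then the expected sales of the product are at
least $\E\min\{c,\xi_1+\dots+\xi_T\}$.
\end{lemma}

\begin{lemma}[Poisson inequality]\label{lem:poisson}
Let $X$ be Poisson with mean $\mu>0$, and let $\delta=1/18$. For every $d>0$
and every integer $k\ge0$,
\begin{equation}\label{eq:key}
\Pr(X=k)\le(\delta+d)\Pr(X<k)+\Bigl(\frac\delta d+\frac1\mu\Bigr)\Pr(X>k).
\end{equation}
\end{lemma}

Fix $i\in S$ with $\mu=\mu_i>0$. Every offered set lies in $S$, so by
Assumption~\ref{ass}, Lemma~\ref{lem:sales} applies with $q_t=\pi(i,S)$ for
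each value of $U$. Take the $\xi_t$ to be Poisson if $T$ is deterministic, and
Bernoulli if $T$ is Poisson. In both cases $X=\xi_1+\dots+\xi_T$ is Poisson
with mean $\mu$ and is independent of $c_i$.

Let $k=\lfloor z_i\rfloor$. Then $\min\{c_i,X\}$ equals $X$ when $X\le k$, and
equals $c_i$ when $X>k$. Since $j\Pr(X=j)=\mu\Pr(X=j-1)$,
\[
\E\min\{c_i,X\}=\mu\Pr(X<k)+z_i\Pr(X>k).
\]
Now $1/\beta=1+\delta+d$, so \eqref{eq:z} reads
$z_i=\beta\mu(1+\delta/d+1/\mu)$. Hence
\[
\frac{\E\min\{c_i,X\}}{\beta\mu}
=(1+\delta+d)\Pr(X<k)+\Bigl(1+\frac\delta d+\frac1\mu\Bigr)\Pr(X>k)\ge1,
\]
where the inequality is \eqref{eq:key} with $\Pr(X\ne k)$ added to both sides.
Thus product $i$ sells at least $\beta\mu_i$ units in expectation.

\paragraph{Completing the approximation guarantee.}
Summing over products and using Lemma~\ref{lem:bisect} and \eqref{eq:upper},
\begin{equation}\label{eq:finish}
\E[\Rev(\boldsymbol c)]\ge\beta\sum_ir_i\mu_i=L_S
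\ge(1-\varepsilon)\alpha L^\star
\ge\frac{(1-\varepsilon)\alpha}{C_0+C_1}\,\FL .
\end{equation}
Here $1/(C_0+C_1)=18/37$, and $\varepsilon$ can be taken as small as we like.

\paragraph{Computational complexity.}
All quantities computed are rationals of polynomial length. If $m$ is a common
denominator of the $z_i$, then $\boldsymbol c$ depends only on
$\lfloor mU\rfloor$, so one uniform draw from $\{0,\dots,m-1\}$ suffices. With
fair coins, make this draw by rejection sampling, and stock nothing after
$\lceil\log_2(1/\varepsilon)\rceil$ failures. This costs at most another factor
$1-\varepsilon$ and gives polynomial time in the worst case.
Theorem~\ref{thm:main} follows; $\varepsilon=10^{-4}$ is enough for
$\gamma=0.486$. \qed

\subsection{The Exact Gap of the Fluid Relaxation}

Nothing in this subsection is needed for the three theorems. It shows that the
reduction to \eqref{eq:key} loses nothing in the worst case.

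Let $h(\mu)=(e^\mu-1-\mu)/\mu^2$. Divide the case $k=1$ of \eqref{eq:key} by
$\Pr(X=1)$ and minimize over $d$. The result is
\begin{equation}\label{eq:k1}
1\le h(\mu)+\frac\delta\mu+2\sqrt{\delta h(\mu)} .
\end{equation}
Let $\delta^\star$ be the least $\delta\ge0$ for which \eqref{eq:k1} holds for
all $\mu>0$.

\begin{proposition}\label{prop:gap}
We have $1/24<\delta^\star\le1/18$. Over instances with deterministic $T$ that
satisfy Assumption~\ref{ass} and $\FL>0$, the infimum of $\SA/\FL$ is
$1/(2+\delta^\star)$. The same holds for Poisson $T$.
\end{proposition}

In particular the infimum is below $24/49$. Numerical evaluation gives
$\delta^\star\approx0.0437$ and a ratio of about $0.4893$. In our extremal
instances, adding a product can make customers less likely to buy anything.
Assumption~\ref{ass} allows this but random utility models do not, so the
proposition does not determine the gap for those models.

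\section{Proof of Theorem~\ref{thm:ifr}}\label{sec:ifr}

Only the constants and Step~3 change. The two lemmas of this section are proved
in Appendix~\ref{app:ifr}.

\paragraph{Steps 1 and 2: New constants.}
Let $\varphi(u)=e^u-1-u$. The constants of \citet{FHZ} can be written as
\[
C_1^\star=\frac1{(1+w)(e^w-1)^2},\qquad C_0^\star=1+C_1^\star\varphi(w).
\]
From $e^w=1/w$ we get
\begin{equation}\label{eq:w}
1+\varphi(w)=(1+w)(e^w-1),
\end{equation}
and therefore $C_0^\star+C_1^\star=1+1/(e^w-1)=1/(1-w)$. Run Steps 1 and 2 with
rationals $C_0\ge C_0^\star$ and $C_1\ge C_1^\star$ such that
$C_0+C_1<1/\gamma$.

\paragraph{Step 3: Bounding the sales of each product.}
Fix $i\in S$ with $\mu=\mu_i>0$, and put $s=1/\mu$. Apply
Lemma~\ref{lem:sales} with Bernoulli variables $\xi_t$ of mean $\pi(i,S)$, so
that $X=\xi_1+\dots+\xi_T$ has mean $\mu$.

\begin{lemma}[Lost demand]\label{lem:lost}
If $T$ is IFR, then $\E(X-k)^+\le\mu(1+s)^{-k}$ for every integer $k\ge0$.
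\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $s,d>0$, let $k\ge0$ be an integer, and put $Q=(1+s)^{k+1}-1-(k+1)s$. Then
\[
1+ks\le(C_0^\star-1+C_1^\star d)(Q+1/d).
\]
\end{lemma}

Let $k=\lfloor z_i\rfloor$. The stock $c_i$ equals $k$ with probability
$k+1-z_i$, and equals $k+1$ otherwise. By Lemma~\ref{lem:lost} and
\eqref{eq:z},
\[
\frac{\E(X-c_i)^+}\mu\le\frac{1+(k+1-z_i)s}{(1+s)^{k+1}}
=1-\beta+\frac{\beta(1+ks)-(1-\beta)(Q+1/d)}{(1+s)^{k+1}} .
\]
Since $(1-\beta)/\beta=C_0-1+C_1d$, Lemma~\ref{lem:scalar} shows that the last
numerator is at most zero. So $\E\min\{c_i,X\}\ge\beta\mu$. Inequality
\eqref{eq:finish} and the running time follow as before, which proves
Theorem~\ref{thm:ifr}. \qed

\section{Proof of Theorem~\ref{thm:dap}}

We repeat the three steps with configurations in place of assortments, using
the constants $C_0,C_1$ of the relevant arrival setting. Let
$\mu_i^{\boldsymbol A}=\sum_k\tau_k\pi^k(i,A_k)$. Define $D_{\boldsymbol A}$,
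$V_{\boldsymbol A}$, $L_{\boldsymbol A}$ and
$L^\star=\max_{\boldsymbol A}L_{\boldsymbol A}$ from these means as before.

\paragraph{Step 1: An upper bound.}
Take any feasible inventory and any policy. Put $\theta=C_1L^\star/B$, and
split the revenue of each sale into $\theta$ and $r_i-\theta$. The first parts
total at most $\theta B=C_1L^\star$. Let $A_k$ maximize
$\sum_i(r_i-\theta)\pi^k(i,A_k)$ among subsets of the initially stocked
products. Then $\boldsymbol A$ is a configuration, and no offer to a type-$k$
customer has a larger expected second part than $A_k$. The second parts
therefore total at most
$V_{\boldsymbol A}-\theta D_{\boldsymbol A}\le C_0L^\star$ in expectation.
Hence $\DAP\le(C_0+C_1)L^\star$.

\paragraph{Step 2: Constructing the inventory.}
The proof of Lemma~\ref{lem:bisect} applies unchanged to the JAC oracle. It
finds a configuration, from now on denoted $\boldsymbol A$, with
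$L_{\boldsymbol A}\ge(1-\varepsilon)\alpha L^\star$. As before, we may assume
$D_{\boldsymbol A}>0$. Stock as in Section~\ref{sec:s2}, with
$S=\bigcup_kA_k$, $\mu_i=\mu_i^{\boldsymbol A}$ and $d=D_{\boldsymbol A}/B$.

\paragraph{Step 3: Bounding the sales of each product.}
Average over the type of customer $t$. By Assumption~\ref{ass}, she buys an
available product $i$ with probability at least
$q_t=\sum_k\lambda_{kt}\pi^k(i,A_k)$, so Lemma~\ref{lem:sales} applies. If $T$
is deterministic, Poisson variables $\xi_t$ with these means sum to a Poisson
variable with mean $\mu_i$. If $T$ is random, then $q_t=\mu_i/\tau$ for all
$t$. In each case the calculation of Section~\ref{sec:s3} or
Section~\ref{sec:ifr} gives expected sales of at least $\beta\mu_i$. Expected
revenue is thus at least
$L_{\boldsymbol A}\ge(1-\varepsilon)\alpha\,\DAP/(C_0+C_1)$, and a small enough
$\varepsilon$ gives the theorem. \qed

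\begin{thebibliography}{99}\small

\bibitem[Aouad et~al.(2018)]{ALS}
A.~Aouad, R.~Levi and D.~Segev. Greedy-like algorithms for dynamic assortment
planning under multinomial logit preferences. \emph{Operations Research}
66(5):1321--1345, 2018.

\bibitem[Aouad and Segev(2023)]{AS}
A.~Aouad and D.~Segev. The stability of MNL-based demand under dynamic customer
substitution and its algorithmic implications. \emph{Operations Research}
71(4):1216--1249, 2023.

\bibitem[Bai et~al.(2025)]{BERT}
Y.~Bai, O.~El~Housni, P.~Rusmevichientong and H.~Topaloglu. Coordinated
inventory stocking and assortment customization. \emph{Operations Research}
73(6):2953--2971, 2025.

\bibitem[Correa et~al.(2010)]{CFW}
J.~R. Correa, C.~G. Fernandes and Y.~Wakabayashi. Approximating a class of
combinatorial problems with rational objective function. \emph{Mathematical
Programming} 124:255--269, 2010.

\bibitem[Dinkelbach(1967)]{Dink}
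W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}
13(7):492--498, 1967.

\bibitem[El~Housni and Hennebelle(2026)]{EH}
O.~El~Housni and U.~Hennebelle. A unified framework for assortment optimization
and matching under MNL choice. arXiv:2610.35389, 2026.

\bibitem[El~Housni and Topaloglu(2023)]{ET}
O.~El~Housni and H.~Topaloglu. Joint assortment optimization and customization
under a mixture of multinomial logit models: Value of personalized assortments.
\emph{Operations Research} 71(4), 2023.

\bibitem[Feldman et~al.(2026)]{FHZ}
J.~Feldman, Y.~Huang and H.~Zhang. Inventory and assortment optimization under
general choice: A unified approximation framework. arXiv:2611.05708, 2026.

\bibitem[Fu et~al.(2026)]{Fu}
Fu et~al., 2026. Cited here through the accounts of this work in \citet{FHZ}
and \citet{SU}.

\bibitem[Gandhi et~al.(2006)]{GKPS}
R.~Gandhi, S.~Khuller, S.~Parthasarathy and A.~Srinivasan. Dependent rounding
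and its applications to approximation algorithms. \emph{Journal of the ACM}
53(3):324--360, 2006.

\bibitem[Goyal et~al.(2016)]{GLS}
V.~Goyal, R.~Levi and D.~Segev. Near-optimal algorithms for the assortment
planning problem under dynamic substitution and stochastic demand.
\emph{Operations Research} 64(1):219--235, 2016.

\bibitem[Madow(1949)]{Madow}
W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of
Mathematical Statistics} 20(3):333--354, 1949.

\bibitem[Sun and Udwani(2026)]{SU}
S.~Sun and R.~Udwani. Dynamic assortment optimization under arbitrary demand
distributions: The uniform price setting. arXiv:2611.18421, 2026.

\bibitem[Sun et~al.(2025)]{SUS}
S.~Sun, R.~Udwani and Z.-J.~M. Shen. A unified algorithmic framework for
dynamic assortment optimization under MNL choice. arXiv:2404.03604, 2025.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

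\subsection{Proof of Lemma~\ref{lem:bisect}}

To test a value $x\ge0$, call the oracle with $\rho_i=r_i-C_1x/B$. The test
\emph{succeeds} if the returned set $S$ has $L_S\ge x$. Every
$x\le\alpha L^\star$ succeeds: if $S^\star$ attains $L^\star$, then
\[
V_S-\frac{C_1x}BD_S
\ge\alpha\Bigl(V_{S^\star}-\frac{C_1x}BD_{S^\star}\Bigr)
\ge\alpha\Bigl(V_{S^\star}-\frac{C_1L^\star}BD_{S^\star}\Bigr)
=\alpha C_0L^\star\ge C_0x .
\]
The test at $x=0$ returns a set $S_0$ with
$V_{S_0}\ge\alpha V_{S^\star}\ge\alpha L^\star$. Bisect the interval
$[L_{S_0},V_{S_0}]$, raising the lower end after a success and lowering the
upper end after a failure. We always hold a set whose ratio is at least the
lower end, and the upper end stays at least $\alpha L^\star$.

Since $D_{S_0}\le\tau$, the initial length is at most $(C_0+C_1\tau)L_{S_0}$.
After the stated number of calls it is at most $\varepsilon L_{S_0}$, so the
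lower end is at least $1-\varepsilon$ times the upper end. \qed

\subsection{Proof of Lemma~\ref{lem:sales}}

We replace the $\xi_t$ by actual purchases one at a time. This is Lindeberg's
method, which \citet{FHZ} use to compare binomial with Poisson demand. Applying
it to the selling process itself makes a separate coupling unnecessary.

Condition on $T$. Let $N_t$ be the number of units sold to the first $t$
customers, and put
\[
W_t=\min\{c,\ N_t+\xi_{t+1}+\dots+\xi_T\}.
\]
Then $W_0=\min\{c,\xi_1+\dots+\xi_T\}$ and $W_T=N_T$, so it suffices to show
$\E W_{t-1}\le\E W_t$. Condition further on the history before customer $t$ and
on $\xi_{t+1},\dots,\xi_T$. This fixes the integer
$y=N_{t-1}+\xi_{t+1}+\dots+\xi_T$. If $y\ge c$, then $W_{t-1}=W_t=c$. If $y<c$,
the product is in stock and $y+1\le c$, so $W_t$ has mean at least $y+q_t$,
while $W_{t-1}\le y+\xi_t$ has mean at most $y+q_t$. \qed

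\subsection{Proof of Lemma~\ref{lem:poisson}}

Write $p_j=\Pr(X=j)$, with $p_j=0$ for $j<0$. The right side of \eqref{eq:key}
contains the term $p_{k+1}/\mu=p_k/(k+1)$, which settles $k=0$. For $k\ge1$, we
find the missing $kp_k/(k+1)$ in eight other terms. Put
$a=2p_k\sqrt{\delta k/(k+1)}$. The AM--GM inequality and the identity
$(j+1)p_{j+1}=\mu p_j$ give
\begin{align*}
d\,p_{k-1}+\frac\delta d\,p_{k+1}&\ge a,
&\delta\,p_{k-1}+\frac1\mu\,p_{k+2}&\ge\frac a{\sqrt{k+2}},\\
d\,p_{k-2}+\frac\delta d\,p_{k+2}&\ge a\sqrt{\frac{k-1}{k+2}},
&d\,p_{k-3}+\frac\delta d\,p_{k+3}&\ge a\sqrt{\frac{(k-1)(k-2)}{(k+2)(k+3)}} .
\end{align*}
The right sides sum to $aM_k$, where
\[
M_k=1+\frac{1+\sqrt{k-1}}{\sqrt{k+2}}+\sqrt{\frac{(k-1)(k-2)}{(k+2)(k+3)}} .
\]
So it suffices to check that
\begin{equation}\label{eq:M}
4\delta M_k^2\ge\frac k{k+1}.
\end{equation}
We have $M_1=1+1/\sqrt3>3/2$ and $M_2=2$. For $k\ge3$, the middle term is at
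least $1$ and the last is at least $1/\sqrt{15}$, so $M_k>9/4$. With
$4\delta=2/9$, the left side of \eqref{eq:M} is at least $1/2$, $2/3$ and $9/8$
in these three cases. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Lemma~\ref{lem:poisson} gives $\delta^\star\le1/18$. At $\delta=1/24$ and
$\mu=2/5$, the right side of \eqref{eq:k1} is below $0.574+0.105+0.310<1$.
Hence $\delta^\star>1/24$.

\paragraph{Lower bound.}
Inequality \eqref{eq:key} remains true for $\delta=\delta^\star$. The case
$k=0$ holds for every $\delta\ge0$, and the case $k=1$ holds by definition. For
$k\ge2$, condition \eqref{eq:M} already holds at $\delta=1/24$, because
$M_2=2$, $M_k>9/4$ for $3\le k\le5$, and $M_k>5/2$ for $k\ge6$. Apply Steps 2
and 3 with $C_0=1+\delta^\star$ and $C_1=1$ to a set attaining $L^\star$. This
gives $\SA\ge L^\star\ge\FL/(2+\delta^\star)$.

\paragraph{Matching instances.}
Fix $0<\delta<\delta^\star$ and a value $\mu$ that violates \eqref{eq:k1}. Put
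$h=h(\mu)$, $x=\sqrt{\delta h}$, $d=\mu x$ and $R=1+\delta/d$. The violation
says
\begin{equation}\label{eq:viol}
1-h-2x-\delta/\mu>0 .
\end{equation}
Thus $x<1/2$ and $h<1$. Since $h(\cdot)$ is increasing and $h(2)>1$, we get
$\mu<2$ and $d<1$. Let $X$ be Poisson with mean $\mu$, and let
$r=1/\Pr(X\ge2)$. From $\Pr(X\ge2)=e^{-\mu}\mu^2h$ we obtain
\[
xr\Pr(X=1)=\frac\delta d,\qquad rd=d+\frac\delta d+\frac\delta x .
\]

Let $B\to\infty$, with $T$ deterministic or Poisson of mean $\tau=B^2$. There
are $B$ ordinary products. Of these, $\lfloor xB\rfloor$ have mean demand $\mu$
and revenue $r$, and the others have mean demand $1/B$ and revenue $B$. When
only ordinary products are offered, each is bought with probability equal to
its mean demand divided by $\tau$. One special product has revenue $R$ and is
bought with certainty when offered alone. If it is offered together with any
other product, nothing is bought. Assumption~\ref{ass} holds.

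Stocking both kinds of product earns nothing, and stocking only the special one
earns at most $BR$. An ordinary product of mean demand $1/B$ earns at most $1$.
One of mean demand $\mu$ has Poisson or asymptotically Poisson demand, so
$c\ge1$ units of it earn at most
\[
(1+o(1))\,r\bigl(\Pr(X\ge1)+(c-1)\Pr(X\ge2)\bigr)
=(1+o(1))\bigl(c+r\Pr(X=1)\bigr),
\]
uniformly in $c$. Ordinary products therefore earn at most
$(1+o(1))(B+B\delta/d)$ in total. Hence $\SA\le(1+o(1))BR$.

The set $S$ of all ordinary products has $D_S/B\to d<1$ and
$V_S/B\to1-x+rd$. In the fluid program, give the special product alone the
weight $(B-D_S)/\tau$, which tends to zero, and give $S$ the remaining weight.
For large $B$ this is feasible, and its value divided by $B$ tends to
\[
1-x+rd+(1-d)R=(2+\delta)R+\frac\delta x\Bigl(1-h-2x-\frac\delta\mu\Bigr).
\]
By \eqref{eq:viol}, this exceeds $(2+\delta)R$. So $\SA/\FL<1/(2+\delta)$ for
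large $B$. Letting $\delta\uparrow\delta^\star$ completes the proof. \qed

\section{Proofs from Section~\ref{sec:ifr}}\label{app:ifr}

\subsection{Proof of Lemma~\ref{lem:lost}}

\citet{FHZ} derive the recursion below for $T$ and transfer its conclusion to
$X$ by convex order. We derive it for $X$ directly.

The IFR property gives $\Pr(T\ge m+j)\le\Pr(T\ge m)\Pr(T\ge j)$. Summing over
$j\ge1$ yields $\E(T-m)^+\le\tau\Pr(T\ge m)$. For $k\ge1$, let $\sigma$ be the
position of the $k$th success in the infinite sequence $\xi_1,\xi_2,\dots$. It
is independent of $T$, and $(X-k)^+$ counts the successes $t$ with
$\sigma<t\le T$. With $q=\E\xi_t$ and $H_k=\E(X-k)^+$, we obtain
\[
H_k=q\,\E(T-\sigma)^+\le q\tau\Pr(T\ge\sigma)=\mu\Pr(X\ge k)=\mu(H_{k-1}-H_k).
\]
Thus $H_k\le H_{k-1}/(1+s)$, and $H_0=\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

Put $F=\varphi(w)$ and $u=ks$. By Cauchy--Schwarz, the right side of the claim
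is $C_1^\star(F+d)(Q+1/d)\ge C_1^\star(1+\sqrt{FQ})^2$. So it suffices to prove
\begin{equation}\label{eq:psi}
\psi(u):=\sqrt{(1+u)/C_1^\star}-1\le\sqrt{FQ}.
\end{equation}

We first prove this for all $u\ge0$ with $\varphi(u)$ in place of $Q$. The
function $\sqrt\varphi$ is convex, since it is the Euclidean norm of the
nonnegative convex functions $u^{j/2}/\sqrt{j!}$, $j\ge2$. Its tangent at $w$,
identity \eqref{eq:w} and AM--GM give
\[
1+\sqrt{F\varphi(u)}\ge1+F+\frac{e^w-1}2(u-w)
=(e^w-1)\frac{(1+w)+(1+u)}2\ge\sqrt{\frac{1+u}{C_1^\star}} .
\]
This settles $k=0$, where $u=Q=0$.

Now fix $k\ge1$, and view $Q=\sum_{j\ge2}\binom{k+1}j(u/k)^j$ as a function of
$u$. The coefficient of $u^j/j!$ is $(1+1/k)\prod_{l=1}^{j-2}(1-l/k)^+$. It
equals $1+1/k$ for $j=2$, and it is at least $1-(j-1)(j-2)/(2k)$ for $j\ge3$.
Hence, for $u\le1$,
\[
Q-\varphi(u)\ge\frac{u^2}{2k}\Bigl(1-\sum_{j\ge3}\frac{(j-1)(j-2)}{j!}\Bigr)
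=\frac{u^2}{2k}(3-e)\ge0 .
\]
This proves \eqref{eq:psi} for $u\le1$.

The inequality extends from $u=1$ to all $u\ge1$, because there $\sqrt Q/u$ is
nondecreasing and $\psi(u)/u$ is nonincreasing. The first fact is clear from
the expansion of $Q$. For the second, the derivative of $\psi(u)/u$ has the
sign of $C_1^\star-(2+u)^2/(4(1+u))$, which is at most $C_1^\star-9/8$.
Finally, $C_1^\star=w^2/((1+w)(1-w)^2)<9/8$, since $0.567<w<0.568$. \qed

\end{document}
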